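# Conjugate-Gradient Rates for Smooth Convex Functions and the Complexity of Euclidean Gradient Methods for Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic primal-dual cutting-plane quasi-Newton algorithm (PDCQN) is proposed for smooth convex minimization and linear-constrained problems. Suppose that the Hessian of a convex function is everywhere dominated by one unknown matrix with eigenvalues $\mu_1\ge\mu_2\ge\cdots$, and that a minimizer has norm at most $R$. Then PDCQN reaches accuracy $\epsilon$ with $\widetilde O(\min_{j\ge1}\{j+R\sqrt{\mu_{j+1}/\epsilon}\})$ gradient evaluations. This extends the outlying-eigenvalue bound of the conjugate gradient method beyond quadratics.

We use the algorithm to examine the $\sqrt n$ gap between accelerated gradient methods and stochastic methods for optimal transport (OT) with $n$ atoms. For costs in $[0,1]$, PDCQN needs $\widetilde O(n^{1/3}\epsilon^{-2/3})$ semi-dual gradients, compared with $\widetilde O(\sqrt n/\epsilon)$ for APDAGD. For $\epsilon\ge1/n$, we prove a matching lower bound for Euclidean descent and momentum methods that compute $\epsilon$-optimal potentials. This bound uses instances with forbidden pairs and bounded optimal potentials, which our upper bound also covers. Finally, the $\widetilde O(n^{2.5}/\epsilon)$ complexity of APDAGD itself is shown to be tight for costs in $[0,1]$, provided that its line search starts from a small enough smoothness estimate.

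## 1 Introduction

Optimal transport (OT) compares probability distributions through the cheapest way of moving one onto the other. A standard way to compute it is to add an entropy regularizer and apply a gradient method to the dual. For distributions with $n$ atoms, one gradient costs $O(n^2)$ operations. The adaptive primal-dual accelerated gradient descent algorithm (APDAGD) [8] needs $\widetilde O(\sqrt n/\epsilon)$ gradients [14].

Xie, Luo and Huo [21] showed that a variance-reduced algorithm, PDASGD, needs the equivalent of only $\widetilde O(1/\epsilon)$ gradients, although it also works in the Euclidean norm. They attribute the gain of $\sqrt n$ to the stochastic design and the structure of the problem. Their comparison is between upper bounds. In [16], they ask whether the algorithms with $\widetilde O(n^{2.5}/\epsilon)$ guarantees are in fact faster.

This leaves two questions. Is APDAGD really slower by a factor of $\sqrt n$? If so, must every Euclidean full-gradient method lose this factor? We show that the answers are yes and no, respectively.

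The Hessian of the OT dual has bounded trace, so only a few of its eigenvalues can be large. On a quadratic function, the conjugate gradient method removes each large eigenvalue in one iteration. The OT dual is far from quadratic, and our main task is to obtain the same effect for general convex functions. The results are as follows.

1. **A general algorithm (Theorem 1 and Corollary 1).** If $\phi$ is convex and $\nabla^2\phi\preceq H$ for a fixed unknown matrix $H$, then PDCQN pays only a polylogarithmic number of gradients for each outlying eigenvalue of $H$. In particular, it needs $\widetilde O(1+(R^2\operatorname{tr}H/\epsilon)^{1/3})$ gradients. No Lipschitz condition on the Hessian is required.

2. **An upper bound for OT (Theorem 2).** For costs in $[0,1]$, PDCQN solves the OT problem with $\widetilde O(n^{1/3}\epsilon^{-2/3})$ gradients. The same count gives $\epsilon$-optimal potentials when forbidden pairs are allowed and an optimal potential is bounded by $1$.

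3. **A matching lower bound (Theorem 3).** On this larger class, for $1/n\le\epsilon\le1/32$, the descent and momentum methods of Definition 1 need $\Omega(n^{1/3}\epsilon^{-2/3})$ gradients to find $\epsilon$-optimal potentials. PDCQN is a descent method, so it is optimal in that class up to logarithms.

4. **APDAGD is tight (Theorem 4).** With its usual regularization $\eta$ and an initial smoothness estimate at most $1/(10\eta)$, APDAGD needs $\Omega(\sqrt{n\ln n}/\epsilon)$ iterations on an instance with costs in $\{0,1/2,1\}$.

Our upper bounds count gradient evaluations. They do not improve the arithmetic complexity of the fastest OT solvers.

### 1.1 Related Work

The relevant literature falls into three categories.

(1) *OT algorithms.* Accelerated dual methods [8, 9, 14] have complexity $\widetilde O(n^{2.5}/\epsilon)$. The order $\widetilde O(n^2/\epsilon)$ is attained with a non-Euclidean regularizer [10] and with variance reduction [16, 21]. An interior point method attains $\widetilde O(n^2)$ [4]. We are not aware of an earlier dimension-dependent lower bound for APDAGD on OT instances. Table 1 summarizes the comparison studied here.

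(2) *Gradient complexity and the spectrum.* The effect of outlying eigenvalues on conjugate gradients is classical [3]. Liu et al. [15] prove spectrum-dependent bounds whose non-quadratic versions assume a Lipschitz Hessian. The accelerated quasi-Newton method of Jiang and Mokhtari [11] makes the same assumption, and it improves on Nesterov's rate once the iteration count exceeds the dimension. Karmarkar, O'Carroll and Sidford [12] learn low-rank models from failed steps in matrix games. For $(L_0,L_1)$-smooth functions, Vankov et al. [20] obtain essentially the case $Q=I$ of Theorem 1. The exponent $2/3$ also arises in ball acceleration [7]. To our knowledge, Corollary 1 is new for non-quadratic functions.

(3) *Techniques used here.* The line search that couples our two sequences follows [18], and the phases follow bundle-level methods [13]. Bubeck and Lee [5] previously combined quasi-Newton steps with cutting planes. Lemma 1 is a regularized form of the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [19]. Lemma 2 uses the trace and log-determinant potential of Byrd and Nocedal [6].

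**Table 1:** Numbers of full gradients, or their equivalent, for OT. The middle row concerns potentials on the class $\mathcal I_n$ of Section 2.1.

| Method | Upper bound | Lower bound |
|---|---|---|
| APDAGD | $\widetilde O(\sqrt n/\epsilon)$ [8, 14] | $\Omega(\sqrt{n\ln n}/\epsilon)$ (Theorem 4) |
| Best Euclidean descent method | $\widetilde O(n^{1/3}\epsilon^{-2/3})$ (Theorem 2) | $\Omega(n^{1/3}\epsilon^{-2/3})$ (Theorem 3) |
| PDASGD | $\widetilde O(1/\epsilon)$ [21] | not studied here |

### 1.2 Notations and Definitions

The Euclidean norm is $\|\cdot\|$, and $\|x\|_P=(x^\top Px)^{1/2}$ for $P\succ0$. The vector of ones is $\mathbf 1$. A gradient evaluation also returns the function value. The notation $\widetilde O$ hides factors polylogarithmic in the problem parameters.

### 1.3 Organization

Section 2 formulates the OT problem and the classes of methods. Section 3 presents PDCQN, and Section 4 explains when it improves on accelerated gradient descent. Section 5 applies it to OT. Section 6 gives the lower bounds, and Section 7 discusses what remains open. The proofs are in the Appendix.

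## 2 Problem Formulation

### 2.1 Optimal Transport and Its Semi-dual

Let $\alpha$ and $\beta$ be positive probability vectors with at most $n$ entries each. Let $C_{ij}\in[0,1]\cup\{\infty\}$, where an infinite cost marks a forbidden pair. We assume that

$$\mathrm{OT}=\min\{\langle C,X\rangle: X\ge0,\ X\mathbf 1=\alpha,\ X^\top\mathbf 1=\beta\}\tag{1}$$

is finite. For $\eta>0$, the entropy-regularized semi-dual is

$$G_\eta(v)=\eta\sum_i\alpha_i\ln\sum_j e^{(v_j-C_{ij})/\eta}-\langle\beta,v\rangle.\tag{2}$$

Its gradient is $X(v)^\top\mathbf 1-\beta$, where $X(v)$ has row sums $\alpha$ and its $i$th row is proportional to $(e^{(v_j-C_{ij})/\eta})_j$. The unregularized semi-dual is

$$G_0(v)=\sum_i\alpha_i\max_j(v_j-C_{ij})-\langle\beta,v\rangle.$$

We have $\min G_0=-\mathrm{OT}$ and $G_0\le G_\eta\le G_0+\eta\ln n$.

A potential $v$ is *$\epsilon$-optimal* if $G_0(v)+\mathrm{OT}\le\epsilon$. A feasible plan is an *$\epsilon$-approximation* if its cost is at most $\mathrm{OT}+\epsilon$.

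Let $\mathcal I_n$ be the class of instances for which $G_0$ has a minimizer with $\|v^*\|_\infty\le1$. It contains all instances with costs in $[0,1]$, since these have an optimal potential of oscillation at most $1$.

### 2.2 Euclidean Gradient Methods

**Definition 1.** A *Euclidean gradient method* generates

$$v^0=0,\qquad v^t=-\sum_{s<t}h_{t,s}\nabla G_\eta(v^s),\tag{3}$$

and outputs one of these points. The coefficients may depend arbitrarily on the instance.

- It is a *momentum method* if all $h_{t,s}\ge0$.
- It is a *descent method* if $G_\eta(v^t)\le G_\eta(0)$ for all $t$, and all $h_{t,s}\ge-e^{1/(2\eta)}$.

Momentum methods include gradient descent with arbitrary positive steps, the heavy-ball method, Nesterov's method and APDAGD, when applied to (2). Descent methods include line-search conjugate gradients, and BFGS and L-BFGS started from a multiple of the identity, as long as their coefficients obey the stated bound. For $\eta=\epsilon/(2\ln n)$, that bound is $-n^{1/\epsilon}$.

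Only the gradients that enter (3) are counted in our lower bound. Line searches and subspace searches are therefore free.

## 3 The Algorithm: PDCQN

### 3.1 Linear-constrained Optimization Problem

Consider $\min\{f(x):x\in\mathcal X,\ Ax=b\}$ with $f$ and $\mathcal X$ convex. Its dual objective is

$$\phi(\lambda)=\max_{x\in\mathcal X}\{\langle Ax-b,\lambda\rangle-f(x)\},\qquad\lambda\in\mathbb R^d.\tag{4}$$

We assume that the maximum is attained at a point $x(\lambda)$, and that $\nabla\phi(\lambda)=Ax(\lambda)-b$ is $L$-Lipschitz. The constant $L$ will appear only inside a logarithm. Every convex function with a Lipschitz gradient has this form, with $f=\phi^*$, $A=I$ and $b=0$.

**Assumption 1.** There are numbers $k,L_0,L_1\ge0$ and a matrix $Q\succeq I$ with $\ln\det Q\le k$ such that the following holds. Write $\|\cdot\|_*=\|\cdot\|_{Q^{-1}}$. For all $\lambda,\lambda'$, with $g=\nabla\phi(\lambda)$ and $g'=\nabla\phi(\lambda')$,

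$$\|g'-g\|_*^2\le\big(L_0+L_1\max\{\|g\|_*,\|g'\|_*\}\big)\,\langle g'-g,\lambda'-\lambda\rangle.\tag{5}$$

**Remark 1.** For $L_1=0$, inequality (5) is the usual co-coercivity, and it holds whenever $\nabla^2\phi\preceq L_0Q$. The term $L_1$ allows more curvature where the gradient is large, which is needed for OT. The algorithm is not given $Q$.

### 3.2 Our Algorithm

The algorithm uses three subroutines.

*Line search.* Let $\varphi(t)=\phi(\lambda+tp)$. The routine $\mathrm{Search}(\lambda,p,\delta)$ takes $t=0$ if $\varphi'(0)\ge-\delta$. Otherwise it takes $t=1$ if $\varphi'(1)\le0$. In the remaining case it finds $t\in(0,1)$ with $\varphi'(t)\in[-\delta,0]$ by bisection. It returns $\lambda+tp$ after $O(\log(2+L\|p\|^2/\delta))$ evaluations, and

$$\varphi(t)\le\varphi(0),\qquad\text{and either } t=1\text{ or }\varphi'(t)\ge-\delta.\tag{6}$$

*Center of a polyhedron.* Fix $r>0$. To the ellipsoid $\mathcal E(z,\Sigma)=\{z+r\Sigma^{1/2}e:\|e\|\le1\}$, with $\Sigma\succ0$, assign the value

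$$F(z,\Sigma)=\|z\|^2/r^2+\operatorname{tr}(\Sigma-I)-\ln\det\Sigma\ \ge\ \|z\|^2/r^2.\tag{7}$$

For a polyhedron $K$ with nonempty interior, let $V(K)$ be the minimum of $F$ over ellipsoids contained in $K$. The minimizing $z$ is the *center* of $K$. This is a strictly convex and coercive program in $(z,\Sigma^{1/2})$, and $V(\mathbb R^d)=0$.

*Metric update.* Given $P\succeq I$ and vectors $p,w$ with $\langle w,p\rangle>0$, put $E=P-I$ and $\rho=\|p\|_P$. The new metric is

$$P^+=P-\frac{Epp^\top E}{2\rho^2}+qq^\top,\qquad q=\frac{\sqrt5\,\rho\,w}{\langle w,p\rangle}.\tag{8}$$

**Algorithm 1: PDCQN**

1. **Input:** radius $R$, accuracy $\epsilon$, integer $T\ge1$.
2. Set $r=R/\sqrt T$, $y=0$, $P=I$ and $\Delta=R\|\nabla\phi(0)\|$.
3. While $\Delta>\epsilon$, run a phase, which consists of Steps 4 and 5.
4. Set $\Delta\leftarrow\Delta/2$, $\delta=\Delta/T$, $K=\mathbb R^d$ and $\bar\phi=\phi(y)-\Delta$.
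5. While $\phi(y)>\bar\phi$ and $V(K)\le3T$, do one iteration:
   - (a) Let $z$ be the center of $K$. Set $\lambda=\mathrm{Search}(y,z-y,\Delta/2)$ and $g=\nabla\phi(\lambda)$.
   - (b) If $r\|g\|_{P^{-1}}\le\Delta/2$, set $K\leftarrow K\cap\{u:\langle g,u-z\rangle\le0\}$ and $y\leftarrow\lambda$.
   - (c) Otherwise set $p=-2\delta P^{-1}g/\|g\|_{P^{-1}}^2$ and $y\leftarrow\mathrm{Search}(\lambda,p,\delta)$. If $\phi(y)>\phi(\lambda)-\delta$, update $P$ by (8) with $w=\nabla\phi(y)-g$.
6. Let $\lambda_0=0,\lambda_1,\ldots$ be the origin and the points from Step 5(a), and let $x_t=x(\lambda_t)$. Choose a probability vector $\theta$ minimizing $\sum_t\theta_tf(x_t)+R\|\sum_t\theta_t(Ax_t-b)\|$.
7. **Output:** $y$ and $\hat x=\sum_t\theta_tx_t$.

If a gradient vanishes, we stop with an exact solution. We ignore this case below.

Each iteration makes a cut, decreases $\phi$ by at least $\delta$, or updates the metric. The algorithm commutes with rotations of $\mathbb R^d$, so it makes no use of the coordinate axes.

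The program defining the center can be restricted to the span of the cut normals. Both it and Step 6 are then convex programs of size polynomial in the number of iterations. We assume that they are solved exactly. They require no gradient evaluations.

### 3.3 Convergence Analysis

**Theorem 1.** Suppose that Assumption 1 holds and

$$T\ge\max\Big\{k,\ 60R\sqrt{L_0/\epsilon},\ 60(L_1R)^{2/3}\Big\}.\tag{9}$$

Let $J=\max\{1,\lceil\log_2(R\|\nabla\phi(0)\|/\epsilon)\rceil\}$. Then PDCQN stops within $18TJ$ iterations, each using $O(\log(2+TJLR^2/\epsilon))$ gradient evaluations. Its output satisfies

$$\phi(y)\le\min_{\|u\|\le R}\phi(u)+\epsilon,\qquad \phi(y)+f(\hat x)+R\|A\hat x-b\|\le\epsilon.\tag{10}$$

**Remark 2.** The constants in Assumption 1 need not be known. One can try $T=1,2,4,\ldots$, abort each run after $18TJ$ iterations, and stop when $\phi(y)$ plus the minimum in Step 6 is at most $\epsilon$. The proof shows that this test implies (10).

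## 4 PDCQN Improves the Gradient Complexity

Accelerated gradient descent needs $O(R\sqrt{L/\epsilon})$ gradients, a bound that depends only on the largest curvature. Theorem 1 uses the whole spectrum.

**Corollary 1.** Let $\phi$ be convex and twice differentiable, with $\nabla^2\phi\preceq H$ everywhere. Let $\mu_1\ge\cdots\ge\mu_d$ be the eigenvalues of $H$, and let $\mu_{d+1}=0$. Without knowledge of $H$, PDCQN attains (10) with

$$\widetilde O\Big(\min_{1\le j\le d}\big\{j+R\sqrt{\mu_{j+1}/\epsilon}\big\}\Big)$$

gradient evaluations. This is at most $\widetilde O(1+(R^2\operatorname{tr}H/\epsilon)^{1/3})$.

If $\phi$ is also $\sigma$-strongly convex, then $\widetilde O(\min_j\{j+\sqrt{\mu_{j+1}/\sigma}\})$ evaluations halve any known bound on the distance to the minimizer.

**Remark 3.** The first bound is optimal up to logarithms, for every $H$, among methods whose iterates lie in the span of past gradients. If $2t+1\le d$, Nesterov's quadratic [17, Theorem 2.1.7] in dimension $2t+1$ with smoothness $\mu$ forces error $\Omega(\mu R^2/t^2)$ after $t$ gradients. Place it on the top $2t+1$ eigenvectors of $H$, with $\mu=\mu_{2t+1}$, and take $j=2t$. If $2t+1>d$, take $j=d$. Thus general convex functions with $\nabla^2\phi\preceq H$ are no harder than quadratics, up to logarithms.

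**Example 1.** For logistic regression, $\phi(\lambda)=\frac1m\sum_i\ln(1+e^{-\langle a_i,\lambda\rangle})$ with $\|a_i\|\le1$, one can take $H=\sum_ia_ia_i^\top/(4m)$. Its trace is at most $1/4$. PDCQN therefore needs $\widetilde O(1+(R^2/\epsilon)^{1/3})$ gradients, in any dimension and without direct access to the data. The accelerated gradient bound is $O((R^2/\epsilon)^{1/2})$.

## 5 Apply PDCQN to Solve the OT Problem

The semi-dual (2) has the form (4), with $AX=X^\top\mathbf 1$, $b=\beta$ and

$$f(X)=\langle C,X\rangle+\eta\sum_{i,j}X_{ij}\ln(X_{ij}/\alpha_i).$$

Here $\mathcal X$ is the set of nonnegative matrices with row sums $\alpha$ that vanish on forbidden pairs. We may take $L=1/\eta$.

**Proposition 1.** For every $k>0$, the function $G_\eta$ satisfies Assumption 1 with

$$Q=I+k\operatorname{diag}(\beta),\qquad L_0=\frac1{k\eta},\qquad L_1=\frac1\eta.$$

Balancing the terms in (9) gives the following result.

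**Theorem 2.** Let $n\ge2$ and $0<\epsilon\le1$, and take an instance in $\mathcal I_n$. Run PDCQN on $G_\eta$ with accuracy $\epsilon/2$ and

$$\eta=\frac{\epsilon}{2\ln n},\qquad R=2\sqrt n,\qquad T=\big\lceil60(R/\eta)^{2/3}\big\rceil.$$

It uses $\widetilde O(n^{1/3}\epsilon^{-2/3})$ gradient evaluations, and the following hold.

1. The potential $y$ is $\epsilon$-optimal.
2. If all costs lie in $[0,1]$, then rounding the primal output by [2, Algorithm 2] gives an $\epsilon$-approximation.
3. If $\epsilon\le1/32$ and $n$ exceeds an absolute constant, then the run is a descent method in the sense of Definition 1.

## 6 Lower Bounds

In this section, $n_0$ and $c>0$ are absolute constants.

### 6.1 Descent and Momentum Methods

**Theorem 3.** Let $n\ge n_0$ and $1/n\le\epsilon\le1/32$. There is an instance in $\mathcal I_n$, with forbidden pairs, with the following properties.

1. For every momentum method with $\eta>0$, and every descent method with $0<\eta\le\epsilon$, no $v^t$ with $t\le n^{1/3}\epsilon^{-2/3}/100$ is $\epsilon$-optimal.
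2. With $\eta=\epsilon/2$, PDASGD finds a potential that is $\epsilon$-optimal in expectation, using the equivalent of $O(1/\epsilon)$ full gradients.

Together with Theorem 2, this determines the complexity of descent methods on $\mathcal I_n$ as $\widetilde\Theta(n^{1/3}\epsilon^{-2/3})$. On the hard instance, PDASGD is faster than all these methods by a factor of $\Omega((n\epsilon)^{1/3})$.

### 6.2 APDAGD

We consider APDAGD on the log-sum-exp dual

$$\Phi(u,v)=\eta\ln\sum_{i,j}e^{(u_i+v_j-C_{ij})/\eta}-\langle\alpha,u\rangle-\langle\beta,v\rangle.$$

The plan at a point $(u,v)$ has total mass one and entries proportional to the summands. The algorithm starts from $y_0=z_0=0$ and $S_0=0$.

Iteration $0$ tries $M=M_{\rm init},2M_{\rm init},\ldots$. Iteration $t\ge1$ tries $M=M_{t-1}/2,M_{t-1},2M_{t-1},\ldots$. A trial solves $Ma^2=S_t+a$ for $a>0$ and sets

$$\tau=\frac{a}{S_t+a},\qquad\lambda=\tau z_t+(1-\tau)y_t,\qquad y^+=\lambda-\frac{\nabla\Phi(\lambda)}{M}.$$

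The first trial with $\Phi(y^+)\le\Phi(\lambda)-\|\nabla\Phi(\lambda)\|^2/(2M)$ is accepted. Then

$$M_t=M,\qquad y_{t+1}=y^+,\qquad z_{t+1}=z_t-a\nabla\Phi(\lambda),\qquad S_{t+1}=S_t+a.$$

The output is a weighted average of the plans at the accepted points $\lambda$, rounded by [2, Algorithm 2].

**Theorem 4.** Let $n\ge n_0$, $0<\epsilon\le1/32$, $0<\eta\le\epsilon/\ln n$ and $0<M_{\rm init}\le1/(10\eta)$. There is an instance with $n$ atoms per side and costs in $\{0,1/2,1\}$ on which the output of APDAGD is not an $\epsilon$-approximation during the first $c\sqrt{n/(\epsilon\eta)}$ iterations.

For the usual choice $\eta=\Theta(\epsilon/\ln n)$, this gives $\Omega(n^{2.5}\sqrt{\ln n}/\epsilon)$ operations, matching the upper bound in [14]. It answers the question of [16] negatively for APDAGD under these settings.

## 7 Discussions

The $\sqrt n$ gap between APDAGD and PDASGD is real, but part of it can be removed without randomization or a change of coordinates. For descent methods on $\mathcal I_n$, the factor $(n\epsilon)^{1/3}$ cannot be removed.

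Several questions remain open. Theorem 3 uses forbidden pairs, concerns potentials, and does not cover arbitrary coefficients in (3). For costs in $[0,1]$, we have proved a lower bound only for APDAGD, and its constants are far from practical. Finally, computing the center in PDCQN is expensive. A cheaper center satisfying Lemma 1 would help turn Corollary 1 into a running time improvement.

## A Proof of Theorem 1

### A.1 Two Lemmas

The first lemma bounds the number of cuts, with no dependence on the dimension.

**Lemma 1.** Let $z$ be the center of $K$, let $g\ne0$, and let $K'=K\cap\{u:\langle g,u-z\rangle\le0\}$. Then $V(K')>V(K)+1/5$.

*Proof.* The set $K'$ has nonempty interior because $z$ is interior to $K$. Rescale so that $r=1$. Let $(z,\Sigma)$ and $(z',\Sigma')$ attain $V=V(K)$ and $V'=V(K')$.

By simultaneous diagonalization, write $\Sigma=BB^\top$ and $\Sigma'=BD^2B^\top$, with $D$ positive and diagonal. Put $\bar z=(z+z')/2$ and $e=(z'-z)/2$.

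For a vector $a$, let $m(a)=\sup_{u\in K}\langle a,u-\bar z\rangle$. Both ellipsoids lie in $K$, so

$$m(a)+\langle a,e\rangle\ge\|B^\top a\|,\qquad m(a)-\langle a,e\rangle\ge\|DB^\top a\|.$$

Adding and multiplying these inequalities gives, respectively,

$$m(a)\ge\big\|\tfrac12(I+D)B^\top a\big\|,\qquad m(a)^2\ge a^\top BDB^\top a+\langle a,e\rangle^2.$$

Hence $K$ contains $\mathcal E(\bar z,\Sigma_1)$ and $\mathcal E(\bar z,\Sigma_2)$, where

$$\Sigma_1=\tfrac14B(I+D)^2B^\top,\qquad\Sigma_2=BDB^\top+ee^\top.$$

We have $D\preceq(I+D)^2/4\preceq(I+D^2)/2$ and $\|\bar z\|^2+\|e\|^2=(\|z\|^2+\|z'\|^2)/2$. Substitution in (7) gives

$$V\le F(\bar z,\Sigma_1)\le\frac{V+V'}2-\sum_i\ln\frac{(1+D_{ii})^2}{4D_{ii}},$$

$$V\le F(\bar z,\Sigma_2)\le\frac{V+V'}2-\ln\big(1+e^\top(BDB^\top)^{-1}e\big).$$

Every term of the sum is nonnegative. If some $D_{ii}\le1/2$, the sum is at least $\ln(9/8)$.

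Otherwise $BDB^\top\preceq2\Sigma'$. The point $z$ is not interior to $\mathcal E(z',\Sigma')$, so $4e^\top\Sigma'^{-1}e\ge1$. Therefore $e^\top(BDB^\top)^{-1}e\ge1/8$.

In both cases $V'-V\ge2\ln(9/8)>1/5$. ∎

The second lemma bounds the number of metric updates.

**Lemma 2.** Under the hypotheses of Theorem 1, there are at most $2k$ updates. Let $\bar P=I+\sum_iq_iq_i^\top$, where the sum runs over all updates. Then $I\preceq P\preceq\bar P$ at all times, and $\ln\det\bar P\le2k$.

*Proof.* Since $Epp^\top E\preceq(p^\top Ep)E\preceq\rho^2E$, the update preserves $E\succeq0$. The bound $P\preceq\bar P$ is immediate from (8).

In Step 5(c) we have $\|g\|_{P^{-1}}>\Delta/(2r)$ and $\Delta>\epsilon/2$. Thus

$$\rho=\frac{2\delta}{\|g\|_{P^{-1}}}<\frac{4R}{T^{3/2}},\qquad\delta>\frac{\epsilon}{2T},\qquad Pp=-\frac{\rho^2}{2\delta}\,g.\tag{11}$$

By (9), it follows that $L_0\rho^2/\delta\le1/100$ and $L_1\rho\le1/100$.

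Consider an iteration with an update, and write $y=\lambda+tp$. If $\langle\nabla\phi(y),p\rangle<-\delta$, then (6) gives $t=1$, and convexity gives $\phi(y)<\phi(\lambda)-\delta$. No update would be made in that case. Since $\langle g,p\rangle=-2\delta$, we conclude that $\langle w,p\rangle\ge\delta$.

Put $W=\|w\|_*/\langle w,p\rangle$. Applying (5), with $t\le1$, gives

$$W^2\le\frac{L_0+L_1\|g\|_*}{\delta}+L_1W,\qquad\text{so}\qquad W^2\le\frac{2(L_0+L_1\|g\|_*)}{\delta}+L_1^2.$$

Let $\zeta=\|Ep\|_*/\rho$. Since $\|p\|_*\le\|p\|\le\rho$, equation (11) gives

$$\rho^2\|g\|_*/\delta=2\|Pp\|_*\le2\rho(1+\zeta).$$

Therefore

$$\|q\|_*^2=5\rho^2W^2\le5\big(0.02+0.04(1+\zeta)+0.0001\big)\le\frac12+\frac{\zeta^2}4.\tag{12}$$

Next let $P'=P-Epp^\top E/(2\rho^2)$. The subtracted matrix has rank at most one and is at most $P/2$, so $\det P'\ge\frac12\det P$. Also

$$q^\top P'^{-1}q\ge\frac{\langle q,p\rangle^2}{p^\top P'p}\ge5.$$

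Hence $\det P^+\ge6\det P'\ge3\det P$.

Now use the potential

$$\Psi(P)=\operatorname{tr}(Q^{-1}P-I)-\ln\det(Q^{-1}P)\ge0.$$

Since $Q\succeq I$, we have $\Psi(I)\le k$. By (12),

$$\Psi(P)-\Psi(P^+)\ge\frac{\zeta^2}2-\|q\|_*^2+\ln3\ge\frac12+\frac{\zeta^2}4\ge\max\Big\{\frac12,\|q\|_*^2\Big\}.$$

So there are at most $2k$ updates, and $\sum_i\|q_i\|_*^2\le k$. Finally, $\Psi(\bar P)\ge0$ gives

$$\ln\det\bar P\le\ln\det Q+\operatorname{tr}(Q^{-1}-I)+\sum_i\|q_i\|_*^2\le2k.\qquad∎$$

### A.2 Proof of Theorem 1

*Number of iterations.* There are at most $J$ phases. By (6), the value $\phi(y)$ never increases. A phase has at most $T$ iterations that decrease it by at least $\delta$, and at most $15T$ cuts by Lemma 1. With Lemma 2, the total is at most $16TJ+2k\le18TJ$.

*Cost of the searches.* Every center that is used satisfies $\|z\|^2\le3Tr^2=3R^2$. Every step in 5(c) has $\|p\|\le4R$ by (11). So all iterates have norm $O(TJR)$. All tolerances are at least $\epsilon/(4T)$, which gives the stated cost per iteration.

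*Accuracy.* Let

$$\psi(u)=\max_t\{\phi(\lambda_t)+\langle\nabla\phi(\lambda_t),u-\lambda_t\rangle\},$$

where the maximum is over the points generated so far. We claim that, initially and after each phase,

$$\phi(y)-\min_{\|u\|\le R}\psi(u)\le\Delta.\tag{13}$$

Initially this is an equality. The left side never increases, and it is at most $2\Delta$ after Step 4. So (13) holds if the phase ends with $\phi(y)\le\bar\phi$.

Suppose that the phase ends with $V(K)>3T$ and that (13) fails. Take $u$ with $\|u\|\le R$ and $\psi(u)<\phi(y)-\Delta$. Consider any cut of this phase, with its values of $\lambda$, $g$, $z$ and $P$.

The final $y$ satisfies $\phi(y)\le\phi(\lambda)$, so $\langle g,u-\lambda\rangle<-\Delta$. Property (6) gives $\langle g,z-\lambda\rangle\ge-\Delta/2$. Thus

$$\langle g,u-z\rangle<-\Delta/2\le-r\|g\|_{P^{-1}}\le-r\|g\|_{\bar P^{-1}}.$$

It follows that $\mathcal E(u,\bar P^{-1})\subseteq K$. By Lemma 2,

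$$V(K)\le R^2/r^2+\ln\det\bar P\le T+2k\le3T.$$

This contradiction proves (13).

At termination $\Delta\le\epsilon$. The first inequality in (10) follows from $\psi\le\phi$. The linearization at $\lambda_t$ equals $\langle Ax_t-b,u\rangle-f(x_t)$. By the minimax theorem, the minimum in Step 6 therefore equals $-\min_{\|u\|\le R}\psi(u)$. Convexity of $f$ gives the second inequality. ∎

## B Proof of Corollary 1

Fix $j$ and put $L_0=\max\{\mu_{j+1},\epsilon/R^2\}$. Let $Q$ have the eigenvectors of $H$ and the eigenvalues $\max\{1,\mu_i/L_0\}$. Then $\nabla^2\phi\preceq L_0Q$, so Assumption 1 holds with $L_1=0$ and $k=j\ln(1+\mu_1R^2/\epsilon)$. Theorem 1 and Remark 2 give the first bound.

For the trace bound, use $\mu_{j+1}\le\operatorname{tr}H/j$ with $j=\min\{d,\,1+\lfloor(R^2\operatorname{tr}H/\epsilon)^{1/3}\rfloor\}$.

In the strongly convex case, move the origin to the current point and let $R$ bound its distance to the minimizer $\lambda^*$. Taking $\epsilon=\sigma R^2/8$ in (10) gives $\|y-\lambda^*\|\le R/2$. ∎

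## C Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Let $X=X(v)$ and $X'=X(v')$ have column sums $\pi$ and $\pi'$. The gradients are $g=\pi-\beta$ and $g'=\pi'-\beta$.

On allowed pairs, $\eta\ln(X'_{ij}/X_{ij})$ equals $v'_j-v_j$ plus a term depending only on $i$. The two plans have the same row sums, so

$$\langle g'-g,v'-v\rangle=\eta\sum_{i,j}(X'_{ij}-X_{ij})\ln\frac{X'_{ij}}{X_{ij}}\ge\eta\sum_j(\pi'_j-\pi_j)\ln\frac{\pi'_j}{\pi_j}\ge\eta\sum_j\frac{(g'_j-g_j)^2}{\max\{\pi_j,\pi'_j\}}.$$

The first inequality is the log-sum inequality, and the second follows from the mean value theorem.

Since $Q_{jj}=1+k\beta_j\ge1$,

$$\pi_j\le\beta_j+\sqrt{Q_{jj}}\,\|g\|_*\le Q_{jj}\big(1/k+\|g\|_*\big),$$

and likewise for $\pi'_j$. This proves (5). Finally, $\ln\det Q\le k\sum_j\beta_j=k$. ∎

*Proof of Theorem 2.* Apply Proposition 1 with $k=T$. For accuracy $\epsilon/2$, condition (9) requires

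$$T^3\ge\frac{7200R^2}{\eta\epsilon}\qquad\text{and}\qquad T\ge60(R/\eta)^{2/3}.$$

The second inequality holds by definition, and it implies the first because $\eta\le\epsilon$. As $\|\nabla G_\eta(0)\|\le\sqrt2$, Theorem 1 gives the stated number of evaluations.

Let $\hat X$ be the primal output and put $\xi=\|\hat X^\top\mathbf 1-\beta\|_1$. Since $f(X)\ge\langle C,X\rangle-\eta\ln n$, inequality (10) gives

$$G_0(y)+\langle C,\hat X\rangle+2\xi\le\epsilon.\tag{14}$$

For part 1, note that

$$-\mathrm{OT}=G_0(v^*)\ge\langle v^*,\hat X^\top\mathbf 1-\beta\rangle-\langle C,\hat X\rangle\ge-\xi-\langle C,\hat X\rangle.$$

With (14), this gives $G_0(y)+\mathrm{OT}\le\epsilon$.

For part 2, rounding returns a feasible plan within $\ell_1$ distance $2\xi$ of $\hat X$ [2, Lemma 7]. By (14), its cost is at most $\epsilon-G_0(y)\le\epsilon+\mathrm{OT}$.

For part 3, take the successive values of $\lambda$ and $y$ as the points $v^t$. Their objective values do not increase, by (6). It remains to bound the coefficients.

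Let $z$ be the center of $K$, and let $e$ satisfy $\langle g,e\rangle\le0$ for every cut normal $g$. Translating the optimal ellipsoid in direction $e$ keeps it inside $K$, so $\langle z,e\rangle\ge0$. By Farkas' lemma, $-z$ is a nonnegative combination of the cut normals.

By (11), a step in 5(c) is $p=-\rho^2g/(2\delta)-Ep$. Its first term contributes a nonnegative coefficient in (3). Let $B$ have the earlier vectors $q_i$ as its columns. Since $E\preceq BB^\top$, we can write $E^{1/2}=BU$ with $\|U\|\le1$. Thus $Ep=Ba$ with $\|a\|\le\|E^{1/2}p\|\le\rho$.

There are at most $2T$ columns. Each is a difference of two earlier gradients, multiplied by at most $\sqrt5\rho_i/\delta_i$. By (11), the coefficients of $Ep$ have total absolute value $O(R^2/(\epsilon T^{3/2}))$.

Convex combinations preserve a lower bound on the coefficients. Summing over at most $18TJ$ iterations gives

$$h_{t,s}\ge-O\big((n/\epsilon)\log(n/\epsilon)\big)\ge-n^{1/\epsilon}=-e^{1/(2\eta)}.\qquad∎$$

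## D Proof of Theorem 3

The instance has a chain of heavy atoms and many light pairs. We show that the light potentials cannot move far enough without a costly displacement of the chain.

**The instance.** Put

$$m=\Big\lfloor\frac{n^{1/3}\epsilon^{-2/3}}{100}\Big\rfloor,\qquad N=\lfloor n/4\rfloor,\qquad\omega=\frac1{2(2m+1)},\qquad\gamma=8\epsilon.$$

For $n\ge n_0$, we have $1\le m\le N/4$, $N\ge n/5$ and $\omega\ge1/(6m)$.

- The chain has columns $1,\ldots,2m+2$ and rows $1,\ldots,2m+1$. Row $i$ has mass $\omega$ and cost $0$ to columns $i$ and $i+1$. The first column has mass $3\omega/4$, the last has mass $\omega/4$, and the others have mass $\omega$.
- There are $N$ further rows of mass $1/(2N)$. The $i$th has cost $0$ to a column $a_i$ of mass $(1-\gamma)/(2N)$, and cost $1$ to a column $b_i$ of mass $\gamma/(2N)$.

All other pairs are forbidden. Each side has at most $n$ atoms.

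The chain contributes to $G_0$ the amount

$$G^{\rm ch}(v)=\omega\sum_i\Big(\max\{v_i,v_{i+1}\}-\tfrac34v_i-\tfrac14v_{i+1}\Big)\ge\frac\omega4\sum_i|v_i-v_{i+1}|.$$

A light pair with $x=v_{b_i}-v_{a_i}$ contributes $(\max\{0,x-1\}-\gamma x)/(2N)$, which is minimized at $x=1$. So $\mathrm{OT}=4\epsilon$. The potential equal to $1$ on the columns $b_i$ and $0$ elsewhere is optimal, and the instance lies in $\mathcal I_n$.

By symmetry, all light pairs have the same value $x^t$ at the point $v^t$. Hence

$$G_0(v^t)+\mathrm{OT}\ge G^{\rm ch}(v^t)+4\epsilon\max\{0,1-x^t\}.\tag{15}$$

**The chain.** Let $S_t=\sum_sh_{t,s}$. At an interior chain column,the $j$th gradient coordinate vanishes whenever $v_{j-1}=v_j=v_{j+1}=0$. By induction, $v^t$ vanishes on columns $t+1,\ldots,2m+2-t$. In particular, $v^t_{m+1}=v^t_{m+2}=0$ for $t\le m$.

At these points, row $m+1$ splits its mass equally. The first $m+1$ gradient coordinates therefore sum to

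$$m\omega+\omega/2-(m\omega+3\omega/4)=-\omega/4.$$

It follows that $\sum_{j\le m}v^t_j=S_t\omega/4$. Since $v^t_{m+1}=0$,

$$G^{\rm ch}(v^t)\ge\frac\omega4\max_{j\le m}|v_j^t|\ge\frac{|S_t|\omega^2}{16m}\ge\frac{|S_t|}{576m^3}.\tag{16}$$

**The light pairs.** At $v^s$, a light row sends the fraction $\pi_s=(1+e^{(1-x^s)/\eta})^{-1}$ of its mass to $b_i$. Thus

$$x^t=\frac1N\sum_{s<t}h_{t,s}(\gamma-\pi_s).\tag{17}$$

Suppose that $1/2<x^t\le\gamma S_t/N+1/4$ for some $t\le m$. Then $S_t>N/(32\epsilon)$, and (16) gives

$$G^{\rm ch}(v^t)>\frac{N}{18432\,\epsilon m^3}>10\epsilon.\tag{18}$$

For a momentum method, (17) gives $x^t\le\gamma S_t/N$. So either $x^t\le1/2$ or (18) holds. In both cases, (15) shows that the error is at least $2\epsilon$.

For a descent method, suppose that $t\le m$ is the first index with $x^t>1/2$. For $s<t$ we have $\pi_s\le e^{-1/(2\eta)}$, so $-h_{t,s}\pi_s\le1$. Then (17) gives $x^t\le\gamma S_t/N+1/4$, and (18) follows. However, each row has only two allowed columns, so

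$$G_0(v^t)+\mathrm{OT}\le G_\eta(0)+\mathrm{OT}\le\eta\ln2+4\epsilon<5\epsilon.$$

This contradicts (15) and (18). Hence $x^t\le1/2$ for all $t\le m$, and part 1 follows from (15).

**The stochastic bound.** The dual iteration of PDASGD is the Katyusha method. For an average of $\Theta(n)$ convex functions with average smoothness $\bar L$, running $S$ epochs of length $\Theta(n)$ gives expected error

$$O\Big(\frac{\phi(0)-\min\phi}{S^2}+\frac{\bar L\|\lambda^*\|^2}{nS^2}\Big);$$

see [1] and [21, Lemma 1]. For the row decomposition of $G_\eta$, we have $\bar L=1/\eta$ [21, Proposition 2].

Take $\eta=\epsilon/2$. Then $G_\eta(0)-\min G_\eta\le5\epsilon$. The gradient vanishes when

$$v_i-v_{i+1}=\eta\ln3\ \text{ along the chain},\qquad x=1+\eta\ln\frac{\gamma}{1-\gamma}\in[0,1].$$

So there is a minimizer with squared norm $O(m^3\eta^2+N)=O(n)$. Thus $S=O(1/\epsilon)$ epochs give expected error $\epsilon/2$ for $G_\eta$. Since $G_0\le G_\eta\le G_0+\eta\ln2$ here, part 2 follows. ∎

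## E Proof of Theorem 4

We construct an instance on which $\Phi$ is nearly the sum of a linear function and a steep quadratic in one direction. The iterates keep oscillating in that direction, which prevents the line search from lowering $M$. Throughout, $o(1)$ refers to $n\to\infty$, uniformly in the other parameters.

**The instance.** Rows and columns have the same labels: a hub $0$, atoms $s_1,\ldots,s_{N_0}$, and atoms $a_i,b_i$ for $1\le i\le N$. Here $n=1+N_0+2N$. The cost matrix is symmetric, with

$$C(0,s_i)=C(a_i,b_i)=0,\qquad C(a_i,a_i)=1/2,$$

and all other entries equal to $1$. Put $\gamma=8\epsilon$. Both marginals assign to an atom of type $0,s,a,b$ the respective masses

$$\frac\omega2,\qquad\frac\omega{2N_0},\qquad\frac{1-\omega+\gamma}{2N},\qquad\frac{1-\omega-\gamma}{2N}.$$

The parameters $N$ and $\omega$ are chosen below. One feasible plan places mass $\gamma/N$ on each pair $(a_i,a_i)$ and the rest on zero-cost pairs. Hence $\mathrm{OT}\le4\epsilon$.

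Define $q,\ell\in\mathbb R^{2n}$ to have equal row and column parts, with values on the four types given by

$$q:\ \Big(\frac12,\frac1{2N_0},-\frac1{2N},-\frac1{2N}\Big),\qquad\ell:\ \frac{\gamma}{2N}\,(0,0,1,-1).$$

Then $q\perp\ell$ and $\|\ell\|=\gamma/\sqrt N$. Put $e=q/\|q\|$ and $\omega_0=N_0/(N_0+N)$.

The bound on $M_{\rm init}$ lets us choose an integer $j_0\ge0$ such that

$$\kappa=(1+2^{-20})2^{j_0}M_{\rm init}\in(0.06/\eta,\ 0.12/\eta].$$

For $\omega_0\in[0.1,0.5]$, we have $N,N_0=\Theta(n)$ and $\|q\|^2=1/2+O(1/n)$. The quantity $\omega_0(1-\omega_0)\|q\|^2$ runs from about $0.045$ to about $0.125$ in steps of size $O(1/n)$. We can therefore choose $N$ so that

$$\omega_0(1-\omega_0)\|q\|^2/\eta=(1+O(1/n))\,\kappa.$$

Finally, set

$$\omega=\omega_0-2\|\ell\|/\|q\|,\qquad\chi(\lambda)=2+\kappa\langle e,\lambda\rangle/\|\ell\|.$$

**The gradient near the origin.** By symmetry, every point generated by APDAGD has equal row and column parts that are constant on each type. Let $\mathcal D$ be the convex set of such points with $\|\lambda\|_\infty\le1/16$ and $|\chi(\lambda)|\le2^{22}$.

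On $\mathcal D$, the plan has mass at most $n^2e^{-1/(4\eta)}\le\epsilon/n^2$ on pairs of positive cost. Removing these pairs and renormalizing changes the gradient by at most $4\epsilon/n^2$ in $\ell_1$ norm. The resulting gradient is exactly $(\pi-\omega)q-\ell$, where

$$\pi=\Big(1+\frac N{N_0}\exp\big(-\langle q,\lambda\rangle/\eta\big)\Big)^{-1}$$

is the mass on the zero-cost pairs containing the hub. On $\mathcal D$ we have $\langle q,\lambda\rangle/\eta=O(\|\ell\|)=o(1)$. Taylor expansion gives

$$\nabla\Phi(\lambda)=\|\ell\|\big(\chi(\lambda)+o(1)\big)e-\ell+\xi(\lambda),\qquad\xi(\lambda)\perp e,\quad\|\xi(\lambda)\|\le4\epsilon/n^2.\tag{19}$$

**One trial.** Every trial has $\vartheta:=\kappa/M=(1+2^{-20})2^j$ for some integer $j$, which we call its *level*.

Consider a trial in iteration $t$, where $t+1\le c\sqrt{n/(\epsilon\eta)}$. Suppose that its level and all earlier accepted levels lie in $[0,12]$. Suppose also that the earlier accepted points lie in $\mathcal D$ and that $|\chi(\lambda)|\le2^9$.

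Since $\sqrt{S_t+a}-\sqrt{S_t}\le M^{-1/2}$, we have $S_t+a=O(\eta(t+1)^2)$. The points $\lambda$ and $y^+$ are nonnegative combinations of negative gradients, with total weight at most $S_t+a$.

Apply (19) first to the gradients forming $\lambda$, and then to those forming $y^+$. For small enough $c$, the components of these points orthogonal to $e$ have sup norm at most

$$(S_t+a)\gamma/N=O(c^2)\le1/32.$$

Along $e$, we obtain

$$\chi(y^+)=-(\vartheta-1)\chi(\lambda)+o(1).\tag{20}$$

Thus $|\chi(y^+)|\le2^{22}$, and the components along $e$ have norm $o(1)$. Both points, and the segment between them, lie in $\mathcal D$.

Integrating (19) along this segment gives, with $\chi=\chi(\lambda)$,

$$\Phi(\lambda)-\Phi(y^+)=\frac{\|\ell\|^2}{M}\Big(1+\chi^2-\frac{\vartheta\chi^2}2+o(1)\Big).$$

Also $\|\nabla\Phi(\lambda)\|^2=\|\ell\|^2(1+\chi^2+o(1))$. Consequently,

$$\text{the trial passes if }(\vartheta-1)\chi^2\le1/2,\quad\text{and fails if }(\vartheta-1)\chi^2\ge2.\tag{21}$$

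**The levels stay bounded.** Let $Y_t=|\chi(y_t)|$. We prove the following statements by induction on the iteration $t$.

- (i) The accepted level $j$ lies in $[0,11]$.
- (ii) The values $\chi(y_{t+1})$ and $\chi(y_t)$ have opposite signs, and $2^{-45}\le Y_{t+1}\le2^7$.
- (iii) If $j\ge1$, then $Y_{t+1}\ge2^{j-1}Y_t$. If $j=0$, then $Y_{t+1}\ge2^{-21}Y_t$.

In iteration $0$, every trial has $\lambda=0$ and $\chi=2$. By (21), level $1$ fails and level $0$ passes. Higher levels also fail: by convexity, the acceptable step sizes at a fixed point form an interval containing $0$. So the accepted level is $0$, and (20) proves the three statements.

For $t\ge1$, let $\tau_{t-1}$ be the previously accepted value of $\tau$. Using $\tau^2=1/(M(S_t+a))$, every trial has

$$\lambda=y_t+\theta(y_t-y_{t-1}),\qquad0\le\theta=\frac{\tau(1-\tau_{t-1})}{\tau_{t-1}}\le\sqrt{M_{t-1}/M}\le\sqrt2.$$

By (ii), the value $\chi(\lambda)$ has the sign of $\chi(y_t)$, and

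$$Y_t\le|\chi(\lambda)|\le4\max\{Y_t,Y_{t-1}\}\le2^9.\tag{22}$$

The trials begin one level above the last accepted level and descend. Level $0$ passes by (21) and (22). So the accepted level $j$ lies in $[0,12]$.

Equations (20) and (21) give $Y_{t+1}\le\sqrt{2\vartheta}+o(1)\le2^7$. Since $Y_t\ge2^{-45}$, equations (20) and (22) also give the sign change and (iii). Here we use $\vartheta-1\ge2^{j-1}+2^{-19}$ for $j\ge1$.

If $j\ge1$, then $Y_{t+1}\ge Y_t\ge2^{-45}$. If $j=0$, then level $1$ was rejected, so (21) and (22) give $\max\{Y_t,Y_{t-1}\}\ge1/8$. Applying (iii) at most twice gives $Y_{t+1}\ge2^{-45}$. This proves (ii).

Finally, levels rise by at most one per iteration. If $j=12$, each of the levels $1,\ldots,12$ has been accepted since the last level $0$. Then (ii) and (iii) give $Y_{t+1}\ge2^{-45+66}>2^7$, a contradiction. This proves (i) and completes the induction.

**The rounded plan.** All accepted points lie in $\mathcal D$. So the averaged plan has mass at most $\epsilon/n^2$ on pairs of positive cost.

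Rounding first decreases entries and then adds a nonnegative rank-one matrix. By symmetry, this matrix is constant on the block $\{(a_i,a_j)\}$. Thus at most a fraction $1/N$ of its mass on positive-cost pairs lies on the pairs of cost $1/2$.

Every feasible plan has mass at least $\gamma$ on positive-cost pairs, because the rows of type $a$ have $\gamma$ more mass than the columns of type $b$. The rounded plan therefore costs at least

$$\Big(1-\frac1{2N}\Big)\Big(\gamma-\frac\epsilon{n^2}\Big)>7\epsilon>\mathrm{OT}+\epsilon.\qquad∎$$
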